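\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Monte Carlo on shared samples:\\ optimal rates for MinMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MinMC method approximates an expectation $h_0(\theta)=\E[X(\cdot,\theta)]$ for all models $\theta$ simultaneously, by minimizing a ridge penalty over a reproducing kernel Hilbert space $H$. Detering, Hufnagel and Kr\"uhner proved the dimension-free rate $N^{-1/10}$ for $N$ evaluations of the payoff $X$. The theory of kernel ridge regression yields $N^{-1/4}$, and no better exponent holds for all kernels as long as each evaluation uses a fresh scenario. We construct a version of MinMC that evaluates a scenario in a random number of models. It requires fewer moments and has no tuning parameter. It converges at the rate $N^{-1/(4-2\beta)}$, where $\beta\in[0,1]$ is the unknown regularity of the paths $\theta\mapsto X(\omega,\theta)$ on the scale from $\Lc^2$ to $H$. For $\beta=1$ this is the classical Monte Carlo rate, with no logarithmic loss. All these exponents are optimal. More precisely, for every kernel, every degree of path regularity and every $N$, we determine the smallest error that any randomized algorithm can guarantee, up to universal constants.
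\end{abstract}

\section{Introduction}

Let $\Gamma$ be a separable metric space whose points are pricing models, and let $\mu$ be a Borel probability measure on $\Gamma$. A simulation routine turns a scenario $\omega$, drawn from a probability space $(\Omega,\mathcal A,P)$, and a model $\theta$ into a payoff $X(\omega,\theta)$. One may think of $\omega$ as a Brownian path or as the seed of a random number generator. The price in the model $\theta$ is
\[
 h_0(\theta):=\int_\Omega X(\omega,\theta)\,P(d\omega).
\]
For a single model, $N$ evaluations of $X$ give the price up to an error of order $N^{-1/2}$. We ask how accurately the same number of evaluations determines the whole function $h_0$, in the norm $\|\cdot\|_\mu$ of $\Lc^2(\mu)$.

The MinMC method of Detering, Hufnagel and Kr\"uhner \cite{DHK25} draws independent pairs $(\omega_i,\Theta_i)$ from $P\otimes\mu$ and returns the minimizer $h_{N,\lambda}$ of
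\begin{equation}\label{eq:minmc}
 V_{N,\lambda}(h):=\frac1N\sum_{i=1}^N\big(h(\Theta_i)-X(\omega_i,\Theta_i)\big)^2+\lambda\|h\|^2
\end{equation}
over a Hilbert space $(H,\|\cdot\|)$ with reproducing kernel $k$. Suppose that $h_0\in H$, that $\mu$ has full support, and that $\E[k(\Theta,\Theta)^2]$ and $\E[X^4]$ are finite. Their main result \cite[Theorem 2.2]{DHK25} then states that
\begin{equation}\label{eq:old}
 \E\big[\|h_{N,\lambda}-h_0\|_\mu\big]\le C\max\big\{\lambda^{-2}N^{-1/2},\sqrt\lambda\big\},
\end{equation}
which is of order $N^{-1/10}$ for the best $\lambda$.

A finer analysis of the same estimator gives a mean squared error of order $\lambda+(\lambda N)^{-1}$, and hence the rate $N^{-1/4}$. To go further one has to change the sampling. The penalty \eqref{eq:minmc} treats the entire fluctuation of the payoff as noise, although the path $X_\omega:=X(\omega,\cdot)$ of a fixed scenario is often a fairly regular function of the model. We therefore solve one ridge problem per scenario and average the results. Most scenarios are evaluated in very few models, and a few are evaluated in many. With at most $N$ evaluations on average, we obtain an estimator $\hat h_{N,\lambda}$ with
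\begin{equation}\label{eq:new}
 \E\big[\|\hat h_{N,\lambda}-h_0\|_\mu^2\big]\le\lambda\|h_0\|^2+\frac{50\,\kappa}{\lambda N}\,
 \E\Big[\min_{h\in H}\big\{\|X_\omega-h\|_\mu^2+\lambda\|h\|^2\big\}\Big],
\end{equation}
where $\kappa:=\E[k(\Theta,\Theta)]$. The gain comes from the fact that the minimum stands inside the expectation. The choice $h=0$ gives the rate $N^{-1/4}$ whenever $\kappa$ and $\E[X^2]$ are finite. If the paths lie in $H$ with square integrable norm, the choice $h=X_\omega$ gives $N^{-1/2}$, and one may take $\lambda=0$. Rougher paths, as produced by payoffs with kinks or jumps, give the rates in between.

We complete \eqref{eq:new} in two ways. First, we remove the parameter $\lambda$: one estimator attains all these rates without knowing the regularity of the paths. Second, we find the minimax error for each individual kernel and each regularity class, among all adaptive randomized algorithms and up to universal constants.

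As in \cite{DHK25}, $N$ counts evaluations of the payoff. We do not count computations that involve only $k$ and $\mu$, and we work with exact minimizers rather than with their approximations by neural networks.

\subsection{Literature review}

The minimizer of \eqref{eq:minmc} is the kernel ridge regression estimator. For bounded kernels its rate $N^{-1/4}$ is classical, and faster rates are known when the eigenvalues of $k$ decay quickly \cite{SZ07,CDV07,MR22}. Heavy-tailed noise is treated in \cite{MMMG25}. Bayer and Kellermann \cite{BK26} reach $N^{-1/4}$ for signature kernels that have only finitely many moments. In a simulation one can also tame an unbounded kernel by changing the sampling measure \cite{BF22}, or optimize the number of independent replications at each design point \cite{AHNX25}. We therefore do not regard the exponent $1/4$ by itself as new. These regression bounds concern independent noise, and Proposition~\ref{p:independent} shows that in general they cannot reach the Monte Carlo rate. Several observations per path occur in functional data analysis \cite{CY11,GS26}, but there each observation carries an additional measurement error.

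Sharing scenarios between parameters on several levels is the idea of Heinrich's multilevel method for parametric integration \cite{HS99,Hei01}. On a cube in $\R^d$ it attains $N^{-1/2}$ when the paths have Sobolev smoothness greater than $d/2$. This is the work closest to ours. Later developments include the complexity of the problem in Sobolev spaces \cite{Hei24}, multilevel polynomial least squares \cite{HNTW20} and multilevel approximation on grids \cite{DGR23}. They rely on particular approximation spaces and on algebraic approximation rates. General Hilbert spaces are well understood when the payoff does not depend on $\omega$ \cite{WW07,Kri19}. Our results hold for an arbitrary model set, measure and kernel, and they allow the paths to be much rougher than their mean. To our knowledge, the bound \eqref{eq:new}, its adaptive version and the minimax formula of Theorem~\ref{t:minimax} are new.

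Several tools are borrowed. The random truncation of a telescoping sum is due to McLeish \cite{McL11} and to Rhee and Glynn \cite{RG15}. Our rule for choosing models is a form of online leverage score sampling \cite{CMP16}, and its cost is analyzed in the same way as randomly pivoted Cholesky factorization \cite{CETW22,EM23}. Lemma~\ref{l:loss} rests on an identity for ridge regression, see \cite{ZK13}. The removal of $\lambda$ is a variant of Lepski's comparison of estimators \cite{Lep90}, and the lower bounds follow Bakhvalov's principle of averaging over random inputs. We avoid logarithmic losses by fitting the paths with the iterated kernel $\int k(x,z)k(z,y)\mu(dz)$ instead of $k$, and by matching the truncation law to it.

Section~\ref{sec:main} describes the method, states the results and gives examples. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:case} works out the bounds for two pricing problems. Auxiliary lemmas are collected in the appendices.

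\section{Main results}\label{sec:main}

Let $X:\Omega\times\Gamma\to\R$ be jointly measurable. This covers the transition kernels $(P_\theta)$ of \cite{DHK25}, since one can take $\Omega=(0,1)$ and let $X(\omega,\theta)$ be the $\omega$-quantile of the payoff under $P_\theta$. Let $H\subset C(\Gamma,\R)$ be a Hilbert space with reproducing kernel $k$, and write $k_\theta:=k(\theta,\cdot)$. Because $\Gamma$ is separable, so is $H$, and $k$ is jointly measurable.

\begin{assumptions}\label{ass}\
\begin{enumerate}[label=(B\arabic*),leftmargin=2cm]
\item\label{B1} The trace $\kappa:=\int_\Gamma k(\theta,\theta)\,\mu(d\theta)$ is finite and positive.
\item\label{B2} The payoff satisfies $\E[X^2]:=\int X^2\,d(P\otimes\mu)<\infty$.
\item\label{B3} The price function agrees $\mu$-a.e.\ with an element of $H$, again called $h_0$.
\end{enumerate}
\end{assumptions}

Apart from the trivial case $k=0$, these conditions follow from (A1)--(A4) in \cite{DHK25}. Let $J:H\to\Lc^2(\mu)$ be the inclusion. Then $T:=JJ^*$ is the integral operator with kernel $k$, and $\Tr(T)=\kappa$, see \cite[Section 2]{SS12}. We denote its positive eigenvalues by $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros if there are only finitely many. The corresponding eigenfunctions $e_j\in H$ are orthonormal in $\Lc^2(\mu)$, see Lemma~\ref{l:eigen}.

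For $f\in\Lc^2(\mu)$ let $\rho_f$ be its spectral measure. It has mass $\ip{f}{e_j}_\mu^2$ at $\sigma_j$, and its mass at $0$ is the squared norm of the component of $f$ in $\ker T$. For a non-decreasing $\psi:[0,\sigma_1]\to[0,\infty)$ and for $\lambda\ge0$ we put
\[
 \|f\|_\psi^2:=\int\frac{\rho_f(d\sigma)}{\psi(\sigma)},\qquad
 |f|_\lambda^2:=\int\frac{\rho_f(d\sigma)}{\sigma+\lambda},
\]
where the value $\infty$ is allowed. The functions $\psi_\beta(\sigma):=\sigma^\beta$, with $\psi_0:=1$, give the interpolation scale from $\Lc^2(\mu)$ at $\beta=0$ to $H$ at $\beta=1$. By Lemmas~\ref{l:min} and~\ref{l:eigen},
\begin{equation}\label{eq:K}
 \lambda|f|_\lambda^2=\min_{h\in H}\big\{\|f-h\|_\mu^2+\lambda\|h\|^2\big\}\quad(\lambda>0),
 \qquad |h|_0\le\|h\|\quad(h\in H).
\end{equation}

We now describe the method. Put $\eta:=(\iint k^2\,d\mu\,d\mu)^{1/2}$ and consider the feature map $\phi_\theta:=k_\theta/\eta\in\Lc^2(\mu)$. For $u\in\Lc^2(\mu)$ the function $(\Phi u)(\theta):=\ip{u}{\phi_\theta}_\mu$ belongs to $H$, because $\Phi=J^*/\eta$. We write $(\phi\otimes\phi)u:=\ip{\phi}{u}_\mu\phi$.

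\medskip\noindent\emph{Choice of the models.} Start with the identity $B_0$ on $\Lc^2(\mu)$. At step $t=1,2,\dots$ let
\[
 v_{t-1}(\theta):=\ip{B_{t-1}\phi_\theta}{\phi_\theta}_\mu .
\]
Given the past, the step is \emph{active} with probability $\int v_{t-1}\,d\mu$. In that case we draw $\Theta_t$ with $\mu$-density proportional to $v_{t-1}$ and define
\[
 B_t^{-1}:=B_{t-1}^{-1}+\frac{\phi_{\Theta_t}\otimes\phi_{\Theta_t}}{v_{t-1}(\Theta_t)}.
\]
Otherwise $B_t:=B_{t-1}$. Each $B_t$ is positive, invertible and bounded above by the identity, so that $\int v_{t}\,d\mu\le\int\|\phi_\theta\|_\mu^2\,\mu(d\theta)=1$.

\medskip\noindent\emph{Fit of one path.} For a measurable $f:\Gamma\to\R$ let $u_t$ be the minimizer of the weighted ridge penalty
\[
 W_t(u):=\sum_{s\le t,\ s\text{ active}}\frac{\big((\Phi u)(\Theta_s)-f(\Theta_s)\big)^2}{v_{s-1}(\Theta_s)}+\|u\|_\mu^2,
\]
and set $g_t:=\Phi u_t$. This is a weighted MinMC problem in the feature map form of \cite[Example 2.9]{DHK25}. Let $U,U'$ be uniform on $(0,1)$, independent of each other and of the models. Put $\tau:=\lfloor U^{-2}\rfloor$, $L_\lambda:=\lfloor U'\lceil\eta^2/\lambda^2\rceil\rfloor$ for $\lambda>0$, and $L_0:=\infty$. We define
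\[
 Z_\lambda[f]:=\sum_{t=1}^{\min\{\tau,L_\lambda\}}\sqrt t\,(g_t-g_{t-1}).
\]

\medskip\noindent\emph{Average over scenarios.} Let $\gamma:=\sqrt2\,\pi\kappa/\eta$. Take a Poisson variable $\nu$ with mean $N/\gamma$, scenarios $\omega_1,\omega_2,\dots$ with law $P$, and copies $(Z^i_\lambda)_{\lambda\ge0}$ of the above construction, all independent. Our estimator is
\[
 \hat h_{N,\lambda}:=\frac\gamma N\sum_{i=1}^{\nu}Z^i_\lambda[X_{\omega_i}].
\]
For the version without a tuning parameter, let $\lambda_l:=4^{-l}N^{-1/2}$ and $\Delta_l:=\hat h_{N,\lambda_l}-\hat h_{N,\lambda_{l-1}}$, and put
\[
 \tilde h_N:=\hat h_{N,\lambda_0}+\sum_{l\ge1}\min\Big\{1,\frac{\sqrt{\lambda_l}}{\|\Delta_l\|_\mu}\Big\}\,\Delta_l .
\]
Almost surely only finitely many $\Delta_l$ are non-zero.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{ass} hold, and let $N\in\N$. The functions $\hat h_{N,\lambda}$, $\lambda\ge0$, and $\tilde h_N$ are computed from one common set of evaluations of $X$, whose expected size is at most $N$.
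\begin{enumerate}[label=(\roman*)]
\item For every $\lambda>0$,
\[
 \E\big[\|\hat h_{N,\lambda}-h_0\|_\mu^2\big]\le\lambda\|h_0\|^2+\frac{50\,\kappa}{N}\,\E\big[|X_\omega|_\lambda^2\big].
\]
\item If $\E[|X_\omega|_0^2]<\infty$, then $\hat h_{N,0}$ is unbiased and
\[
 \E\big[\|\hat h_{N,0}-h_0\|_\mu^2\big]\le\frac{7\,\kappa}{N}\,\E\big[|X_\omega|_0^2\big].
\]
\item There is a constant $C$, depending on $k$, $\mu$ and $X$ but not on $N$, such that
\[
 \E\big[\|\tilde h_N-h_0\|_\mu\big]\le C\inf_{\lambda>0}\Big(\lambda+\frac1N\E\big[|X_\omega|_\lambda^2\big]\Big)^{1/2}.
\]
In particular, the left side is $O(N^{-1/(4-2\beta)})$ for every $\beta\in[0,1]$ with $\E[\|X_\omega\|_{\psi_\beta}^2]<\infty$. This condition always holds for $\beta=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:K}, part (i) is \eqref{eq:new}. The method uses no eigenvalues or eigenfunctions. Indeed, let $c_t(x,y):=\ip{B_t\phi_x}{\phi_y}_\mu$, so that $c_0$ is the normalized iterated kernel and $v_t(\theta)=c_t(\theta,\theta)$. The proofs of Lemmas~\ref{l:cost} and~\ref{l:loss} show that an active step with $\Theta_t=\theta$ amounts to
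\begin{align*}
 c_t(x,y)&=c_{t-1}(x,y)-\frac{c_{t-1}(x,\theta)c_{t-1}(\theta,y)}{2c_{t-1}(\theta,\theta)},\\
 g_t&=g_{t-1}+\frac{f(\theta)-g_{t-1}(\theta)}{2c_{t-1}(\theta,\theta)}\,c_{t-1}(\theta,\cdot).
\end{align*}
The design does not depend on the payoff. For a deterministic budget, redraw the design until it calls for at most $2N$ evaluations. By Markov's inequality this at most doubles the error bounds, although exact unbiasedness is lost.
\end{remark}

We turn to optimality, and take for $(\Omega,P)$ the unit interval with Lebesgue measure. An \emph{algorithm} is any measurable randomized procedure that evaluates $X$ at points $(\omega,\theta)$ of its choice and returns an element $\hat h$ of $\Lc^2(\mu)$. The next point and the decision to stop may depend on all values seen so far. Let $\Xc_\psi$ be the class of payoffs that satisfy \ref{B2}, \ref{B3} and
\[
 \|h_0\|\le1,\qquad\E\big[\|X_\omega\|_\psi^2\big]\le1 .
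\]
The minimax error $\mathcal E_\psi(N)$ is the infimum of $\sup_{X\in\Xc_\psi}\E[\|\hat h-h_0\|_\mu]$ over all algorithms that use at most $N$ evaluations on average for each $X\in\Xc_\psi$. Finally, put
\[
 \varepsilon_\psi(N):=\inf_{m\ge0}\Big\{\sigma_{m+1}+\frac1N\sum_{j=1}^m\psi(\sigma_j)\Big\}.
\]

\begin{theorem}\label{t:minimax}
\begin{enumerate}[label=(\roman*)]
\item Instead of \ref{B1}, assume only that $J$ is compact and non-zero. Let $\psi$ be non-decreasing with $\psi(\sigma)\ge\sigma$ on $[0,\sigma_1]$. With a universal constant $c>0$,
\[
 c\sqrt{\varepsilon_\psi(N)}\le\mathcal E_\psi(N)\le14\sqrt{\varepsilon_\psi(N)},\qquad N\in\N.
\]
\item Assume \ref{B1}. Suppose that for infinitely many $N$ there is an algorithm which, for every payoff with $\E[|X_\omega|_0^2]<\infty$, uses at most $N$ evaluations on average and has mean squared error at most $C\kappa\,\E[|X_\omega|_0^2]/N$. Then $C\ge1$.
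\end{enumerate}
\end{theorem}

\begin{remark}
Thus Theorem~\ref{t:main}(ii) is optimal within a factor of $7$ for every kernel. By part (i) and Lemma~\ref{l:choice}, the rate $N^{-1/2}$ can be guaranteed on $\Xc_\psi$ if and only if $\sum_{j:\sigma_j>0}\psi(\sigma_j)<\infty$. For paths in $H$ this condition is exactly \ref{B1}. The upper bound in (i) is attained by a modification of our method that uses $\psi$ and the leading eigenfunctions. For $\beta<1$ and quickly decaying eigenvalues it improves on the kernel-independent rates of Theorem~\ref{t:main}.
\end{remark}

The next proposition describes what can be done without sharing scenarios. Its first part sharpens \eqref{eq:old} for the original estimator under the original assumptions. Its second part covers every estimator based on such samples, including the pre-averaging studied in \cite[Section 4]{DHK25}.

\begin{proposition}\label{p:independent}
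\begin{enumerate}[label=(\roman*)]
\item Assume \ref{B3}, and let $\kappa_2:=\E[k(\Theta,\Theta)^2]^{1/2}$ and $\varsigma:=\E[X^4]^{1/2}$ be finite. For all $N\in\N$ and $\lambda>0$ the minimizer of \eqref{eq:minmc} satisfies
\[
 \E\big[\|h_{N,\lambda}-h_0\|_\mu^2\big]\le\Big(\frac\lambda4+\frac{\kappa_2}{\sqrt N}\Big)\|h_0\|^2+\frac{\kappa_2\,\varsigma}{2\lambda N}.
\]
Hence $\lambda^{-2}N^{-1/2}$ can be replaced by $(\lambda N)^{-1/2}$ in \eqref{eq:old}.
\item Assume \ref{B1} and that $H$ contains the constant function $\mathbf 1$. Let $\Theta_1,\dots,\Theta_N$ each have law $\mu$, with arbitrary dependence. Let $\omega_1,\dots,\omega_N$ be independent scenarios that are independent of these models. Every estimator $\hat h$ computed from the pairs $(\Theta_i,X(\omega_i,\Theta_i))$ satisfies
\[
 \sup_{X\in\Xc_{\psi_1}}\E\big[\|\hat h-h_0\|_\mu\big]\ge c\sqrt{\varepsilon_{\psi_0}(N)},
\]
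where $c>0$ depends only on $\|\mathbf 1\|$. If the $e_j$ are uniformly bounded, the same holds for arbitrary adaptively chosen models, with $c$ depending also on the bound.
\end{enumerate}
\end{proposition}

In words, with fresh scenarios the paths in $H$ are as hard as paths with no regularity at all. Two examples show the size of the effect.

\begin{example}\label{ex:sharp}
Let $\mu$ be uniform on $[0,1]$, let $e_1:=\mathbf 1$ and $e_j(x):=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$, and let $\sigma_j:=j^{-1}(\log_2(j+1))^{-2}$. The kernel $k(x,y):=\sum_j\sigma_je_j(x)e_j(y)$ is bounded and continuous. Theorem~\ref{t:minimax} and Lemma~\ref{l:choice} with $m=\lceil N^{1/(2-\beta)}\rceil$ give
\[
 \mathcal E_{\psi_\beta}(N)\ge c\,\frac{N^{-1/(4-2\beta)}}{\log N},\qquad N\ge2.
\]
So none of the exponents in Theorem~\ref{t:main}(iii) can be improved. The bound persists under the additional constraint $\E[X^4]\le1$, see Remark~\ref{r:fourth}. Thus $1/4$ is the optimal exponent under the assumptions of \cite{DHK25} alone. For paths in $H$ our method has error $O(N^{-1/2})$, whereas every method with fresh scenarios has worst-case error at least $cN^{-1/4}/\log N$.
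\end{example}

\begin{example}
Let $\mu$ be uniform on $[0,1]^d$ and let $H$ be the Sobolev space of order $r>d/2$, normed so that $\sigma_1\le1$. Then $\sigma_j\asymp j^{-2r/d}$, and for $0\le s\le r$ the norm $\|\cdot\|_{\psi_{s/r}}$ is equivalent to the Sobolev norm of order $s$, see \cite{ET96} and \cite[Theorem 4.6]{SS12}. For prices of smoothness $r$ and paths of smoothness $s$, Theorem~\ref{t:minimax} yields
\[
 \mathcal E_{\psi_{s/r}}(N)\asymp
 \begin{cases}
 N^{-r/(2r+d-2s)},&s<d/2,\\
 (N^{-1}\log N)^{1/2},&s=d/2,\\
 N^{-1/2},&s>d/2.
 \end{cases}
\]
The estimator \eqref{eq:minmc} cannot guarantee more than $N^{-r/(2r+d)}$ for any $s$. Sharing scenarios therefore lowers the effective dimension from $d$ to $(d-2s)_+$. For $r\ge1$, a payoff that is Lipschitz in $\theta$ with a square integrable Lipschitz constant has $s=1$.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}

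Put $S:=T/\eta$. Its eigenvalues $\zeta_j:=\sigma_j/\eta$ satisfy $\sum_j\zeta_j^2=1$. We have $\Phi u=Su$ in $\Lc^2(\mu)$, and consequently
\begin{equation}\label{eq:S}
 \int_\Gamma\ip{u}{\phi_\theta}_\mu^2\,\mu(d\theta)=\|Su\|_\mu^2,\qquad
 \int_\Gamma v_t\,d\mu=\Tr(SB_tS)=\sum_j\zeta_j^2\ip{B_te_j}{e_j}_\mu .
\end{equation}
Let $\mathcal F_t$ be generated by the first $t$ steps, and let $\Gamma_+:=\{\theta:\|\phi_\theta\|_\mu>0\}$. Since $B_{t-1}$ is positive and invertible, $\Gamma_+=\{v_{t-1}>0\}$. Hence, for every non-negative function $F$ on $\Gamma$ that is determined by $\mathcal F_{t-1}$,
\begin{equation}\label{eq:weight}
 \E\Big[1_{\{t\text{ active}\}}\frac{F(\Theta_t)}{v_{t-1}(\Theta_t)}\,\Big|\,\mathcal F_{t-1}\Big]=\int_{\Gamma_+}F\,d\mu .
\end{equation}
The first three statements concern one path and use only \ref{B1}. We begin with the cost.

\begin{lemma}\label{l:cost}
The expected number of active steps $t\le\tau$ is at most $\gamma$.
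\end{lemma}

\begin{proof}
At an active step the Sherman--Morrison formula gives
\[
 B_t=B_{t-1}-\frac{(B_{t-1}\phi_{\Theta_t})\otimes(B_{t-1}\phi_{\Theta_t})}{2v_{t-1}(\Theta_t)}.
\]
Fix $j$ with $\sigma_j>0$ and let $b_t:=\E[\ip{B_te_j}{e_j}_\mu]\in(0,1]$. By \eqref{eq:weight} and \eqref{eq:S},
\[
 b_{t-1}-b_t=\tfrac12\E\big[\|SB_{t-1}e_j\|_\mu^2\big]
 \ge\tfrac12\E\big[\ip{SB_{t-1}e_j}{e_j}_\mu^2\big]\ge\tfrac12\zeta_j^2b_{t-1}^2 .
\]
Thus $b_t\le b_{t-1}/(1+\zeta_j^2b_{t-1}/2)$, that is, $1/b_t\ge1/b_{t-1}+\zeta_j^2/2$. It follows that $b_t\le(1+t\zeta_j^2/2)^{-1}$. The variable $\tau$ is independent of the models, and $\Pbb(\tau\ge t+1)=(t+1)^{-1/2}$. By \eqref{eq:S} and Lemma~\ref{l:sum}, the expected number of active steps is
\[
 \sum_{t\ge0}\frac{\E[\int v_t\,d\mu]}{\sqrt{t+1}}
 \le\sum_j\sum_{t\ge0}\frac{\zeta_j^2}{\sqrt{t+1}\,(1+t\zeta_j^2/2)}\le\sqrt2\,\pi\sum_j\zeta_j=\gamma .\qedhere
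\]
\end{proof}

For a square integrable function $f$ we write $\delta_t:=\E[\|f-g_t\|_\mu^2]$. We control the partial sums of these errors.

\begin{lemma}\label{l:loss}
For every $n\in\N$,
\[
 \sum_{t=0}^{n-1}\delta_t\le2\int\frac{n}{1+n\sigma^2/\eta^2}\,\rho_f(d\sigma).
\]
\end{lemma}

\begin{proof}
The quadratic part of $W_{t-1}$ is $B_{t-1}^{-1}$. Suppose that step $t$ is active, and abbreviate $\phi:=\phi_{\Theta_t}$, $v:=v_{t-1}(\Theta_t)$ and $r:=f(\Theta_t)-g_{t-1}(\Theta_t)$. Then
\[
 W_t(u_{t-1}+y)=\min W_{t-1}+\ip{B_{t-1}^{-1}y}{y}_\mu+\frac{(\ip{y}{\phi}_\mu-r)^2}{v}.
\]
The gradient vanishes at $y=rB_{t-1}\phi/(2v)$, and therefore $\min W_t=\min W_{t-1}+r^2/(2v)$. At the other steps the penalty does not change, and $\min W_0=0$. We apply \eqref{eq:weight} twice. For every deterministic $u\in\Lc^2(\mu)$ this gives
\[
 \frac12\sum_{t=0}^{n-1}\E\Big[\int_{\Gamma_+}(f-g_t)^2d\mu\Big]=\E[\min W_n]\le\E[W_n(u)]
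 =\|u\|_\mu^2+n\int_{\Gamma_+}(\Phi u-f)^2d\mu .
\]
Outside $\Gamma_+$ both $g_t$ and $\Phi u$ vanish, so the inequality between the outer terms stays true with $\Gamma$ in place of $\Gamma_+$. By Lemma~\ref{l:min}, the minimum of $\|u\|_\mu^2+n\|Su-f\|_\mu^2$ equals $\ip{(S^2+1/n)^{-1}f}{f}_\mu$, which is the integral in the claim.
\end{proof}

\begin{proposition}\label{p:path}
Let $f$ be square integrable.
\begin{enumerate}[label=(\roman*)]
\item For $\lambda>0$ and $L:=L_\lambda$ we have $\E[Z_\lambda[f]]=\E[g_L]$ and
\begin{gather}
 \E\big[\|f-g_L\|_\mu^2\big]\le\int\frac{2\lambda^2}{\lambda^2+\sigma^2}\,\rho_f(d\sigma)\le\frac52\lambda|f|_\lambda^2,\label{eq:bias}\\
 \E\big[\|Z_\lambda[f]\|_\mu^2\big]\le\frac{45}4\,\eta\,|f|_\lambda^2.\label{eq:second}
\end{gather}
\item If $|f|_0<\infty$, then $\E[Z_0[f]]=f$ and $\E[\|Z_0[f]\|_\mu^2]\le\frac\pi2\eta\,|f|_0^2$.
\end{enumerate}
\end{proposition}

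\begin{proof}
Let $w_t:=\sqrt{t+1}-\sqrt t$. For an integer $l\ge0$ let $Z^{(l)}$ be defined like $Z_\lambda[f]$, with $l$ in place of $L_\lambda$. Lemma~\ref{l:trunc}, applied conditionally on the models, and Minkowski's inequality give
\begin{equation}\label{eq:l}
 \E[Z^{(l)}]=\E[g_l],\qquad
 \E\big[\|Z^{(l)}\|_\mu^2\big]^{1/2}\le\Big(\sum_{t<l}w_t\delta_t\Big)^{1/2}+\big(\sqrt l\,\delta_l\big)^{1/2}.
\end{equation}
By Lemma~\ref{l:loss}, the partial sums of $(\delta_t)$ are dominated by those of
\[
 \delta_t':=2\int\!\!\int_t^{t+1}(1+x\sigma^2/\eta^2)^{-2}\,dx\,\rho_f(d\sigma).
\]
As $(w_t)$ is positive and decreasing, summation by parts yields $\sum_{t<l}w_t\delta_t\le\sum_{t<l}w_t\delta_t'$. Next, $w_t=\int_t^{t+1}(2\sqrt x)^{-1}dx$. On an interval of length one, the product of the integrals of two non-increasing functions is at most the integral of their product. After the substitution $x=\eta^2y^2$ we obtain
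\begin{equation}\label{eq:abel}
 \sum_{t<l}w_t\delta_t\le2\eta\int\!\!\int_0^{\sqrt l/\eta}\frac{dy}{(1+\sigma^2y^2)^2}\,\rho_f(d\sigma).
\end{equation}

(i) The variable $L$ is independent of $\tau$ and of the models. It is uniform on $\{0,\dots,n-1\}$, where $n:=\lceil\eta^2/\lambda^2\rceil$. So \eqref{eq:l} gives the mean, and Lemma~\ref{l:loss} gives the first inequality in \eqref{eq:bias}. The second one follows from $1+z\le\frac54(1+z^2)$. The same elementary inequality shows that
\[
 \int_0^{1/\lambda}\frac{dy}{(1+\sigma^2y^2)^2}\le\frac{25}{16}\int_0^{1/\lambda}\frac{dy}{(1+\sigma y)^2}=\frac{25}{16(\sigma+\lambda)}.
\]
Since $\sqrt L\le\eta/\lambda$, we conclude from \eqref{eq:l}, \eqref{eq:abel} and \eqref{eq:bias} that
\[
 \E\big[\|Z_\lambda[f]\|_\mu^2\big]\le2\cdot\frac{25}8\eta|f|_\lambda^2+2\cdot\frac\eta\lambda\cdot\frac52\lambda|f|_\lambda^2=\frac{45}4\eta|f|_\lambda^2 .
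\]

(ii) We have $\int_0^\infty(1+\sigma^2y^2)^{-2}dy=\pi/(4\sigma)$, so \eqref{eq:abel} gives $\sum_tw_t\delta_t\le\frac\pi2\eta|f|_0^2<\infty$. Because $\sum_{t\ge1}w_t/\sqrt t$ diverges, $\sqrt l\,\delta_l\to0$ along a subsequence. Moreover $Z^{(l)}\to Z_0[f]$ almost surely, as $\tau$ is finite. Fatou's lemma and \eqref{eq:l} prove the bound on the second moment. Along the subsequence the $Z^{(l)}$ have bounded second moments, so their means converge. Hence $\E[Z_0[f]]=\lim\E[g_l]=f$.
\end{proof}

These estimates give the first main result.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Whatever the value of $\lambda$, a scenario is evaluated only at its active steps $t\le\tau$. By Lemma~\ref{l:cost} the expected total number of evaluations is at most $\E[\nu]\gamma=N$. Lemma~\ref{l:poisson} yields
\begin{equation}\label{eq:var}
 \E[\hat h_{N,\lambda}]=\E\big[Z_\lambda[X_\omega]\big],\qquad
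 \E\big[\|\hat h_{N,\lambda}-\E[\hat h_{N,\lambda}]\|_\mu^2\big]=\frac\gamma N\E\big[\|Z_\lambda[X_\omega]\|_\mu^2\big].
\end{equation}
By \ref{B2}, $X_\omega$ is a square integrable random element of $\Lc^2(\mu)$ with mean $h_0$. We apply Proposition~\ref{p:path} conditionally on $\omega$.

(i) Since $\frac{45}4\sqrt2\,\pi<50$, the variance in \eqref{eq:var} is at most
\[
 \vartheta(\lambda):=\frac{50\kappa}N\E\big[|X_\omega|_\lambda^2\big].
\]
The models do not depend on $f$, so the map $f\mapsto\E[g_L]$ is linear. It is bounded on $\Lc^2(\mu)$ by \eqref{eq:bias}, and hence commutes with the expectation over $\omega$. Now \eqref{eq:bias} with $f=h_0$ and the inequality $2\lambda\sigma\le\lambda^2+\sigma^2$ give
\begin{equation}\label{eq:b}
 \|\E[\hat h_{N,\lambda}]-h_0\|_\mu^2\le b(\lambda)^2:=\int\frac{2\lambda^2}{\lambda^2+\sigma^2}\,\rho_{h_0}(d\sigma)\le\lambda|h_0|_0^2\le\lambda\|h_0\|^2 .
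\end{equation}
Adding squared bias and variance proves (i).

(ii) This follows from \eqref{eq:var} and Proposition~\ref{p:path}(ii), because $\frac\pi2\sqrt2\,\pi<7$.

(iii) Dominated convergence in \eqref{eq:b} shows that $b(\lambda)^2/\lambda\to0$ as $\lambda\to0$. So there is $N_0$ such that $b(\lambda_l)\le\sqrt{\lambda_l}/6$ for all $N\ge N_0$ and $l\ge0$. Let $N\ge N_0$. The function $\vartheta$ is non-increasing, and therefore
\[
 \|\E[\Delta_i]\|_\mu\le\tfrac12\sqrt{\lambda_i},\qquad
 \E\big[\|\Delta_i-\E[\Delta_i]\|_\mu^2\big]\le4\vartheta(\lambda_i),\qquad i\ge1 .
\]
In the definition of $\tilde h_N$, the increment $\Delta_i$ is shortened by the length
\[
 \big(\|\Delta_i\|_\mu-\sqrt{\lambda_i}\big)_+\le\big(\|\Delta_i-\E[\Delta_i]\|_\mu-\tfrac12\sqrt{\lambda_i}\big)_+
 \le\frac{\|\Delta_i-\E[\Delta_i]\|_\mu^2}{2\sqrt{\lambda_i}} .
\]
For any $l\ge0$ it follows that
\[
 \E\big[\|\tilde h_N-\hat h_{N,\lambda_l}\|_\mu\big]\le\sum_{i=1}^l\frac{2\vartheta(\lambda_i)}{\sqrt{\lambda_i}}+\sum_{i>l}\sqrt{\lambda_i}
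 \le\frac{4\vartheta(\lambda_l)}{\sqrt{\lambda_l}}+\sqrt{\lambda_l},
\]
and with (i),
\begin{equation}\label{eq:adapt}
 \E\big[\|\tilde h_N-h_0\|_\mu\big]\le(1+\|h_0\|)\sqrt{\lambda_l}+\sqrt{\vartheta(\lambda_l)}+\frac{4\vartheta(\lambda_l)}{\sqrt{\lambda_l}} .
\end{equation}
Fix $\lambda>0$ and put $a:=\lambda+\vartheta(\lambda)$. If $a\le\lambda_0$, choose $l$ with $a\le\lambda_l<4a$. Then $\vartheta(\lambda_l)\le\vartheta(\lambda)\le\lambda_l$, and the right side of \eqref{eq:adapt} is at most $2(6+\|h_0\|)\sqrt a$. If $a>\lambda_0$, take $l=0$. Then $\vartheta(\lambda_0)\le50\kappa\E[X^2]/(N\lambda_0)=50\kappa\E[X^2]\lambda_0$, and the right side is again at most a constant times $\sqrt a$. This proves the inequality for $N\ge N_0$.

For the finitely many $N<N_0$ we enlarge $C$. This is possible because the left side is finite and the infimum is positive, unless $X=0$ a.e., in which case the error vanishes. Finally, $\sigma+\lambda\ge\sigma^\beta\lambda^{1-\beta}$ implies $|f|_\lambda^2\le\lambda^{\beta-1}\|f\|_{\psi_\beta}^2$. The choice $\lambda=N^{-1/(2-\beta)}$ gives the stated rate.
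\end{proof}

The lower bounds use a random payoff. Let $m,K\in\N$ with $\sigma_m>0$, and let $\alpha_j,s_j>0$ for $j\le m$. Take independent variables $A_j\sim\mathcal N(0,\alpha_j)$ and $G^i_j\sim\mathcal N(0,1)$, where $i\le K$ and $j\le m$. Split $\Omega$ into intervals $I_1,\dots,I_K$ of equal length and define
\begin{equation}\label{eq:prior}
 X(\omega,\theta):=\sum_{j=1}^m(A_j+s_jG_j^i)\,e_j(\theta),\qquad\omega\in I_i .
\end{equation}
Its price function is $h_0=\sum_j(A_j+s_j\bar G_j)e_j$, where $\bar G_j:=K^{-1}\sum_iG^i_j$. We write $|\cdot|$ for the Euclidean norm.

\begin{lemma}\label{l:posterior}
Suppose that an algorithm, run on the payoff \eqref{eq:prior}, stops after an almost surely finite number $q$ of evaluations and returns $\hat h$. Put $\hat A_j:=\ip{\hat h}{e_j}_\mu$ and
\[
 \varrho(q):=\frac{(\sum_js_j)^2}{q+\sum_js_j^2/\alpha_j}.
\]
Then $\E[|\hat A-A|^2]\ge\E[\varrho(q)]$ and $\Pbb\big(|\hat A-A|^2\ge\varrho(q)/4\big)\ge3/16$.
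\end{lemma}

\begin{proof}
By conditioning on its internal randomness we may assume that the algorithm is deterministic. Let $a:=(A_j/s_j)_j$ and $Y^i:=a+G^i\in\R^m$. An evaluation at $(\omega,\theta)$ with $\omega\in I_i$ returns $u\cdot Y^i$, where $u=(s_je_j(\theta))_j$. If $u$ lies in the span of the earlier vectors with the same index $i$, the answer is already known and we discard the evaluation. Otherwise we orthonormalize $u$ against these vectors, which does not change the available information.

By induction, given $A$ and the previous answers, the components of $Y^1,\dots,Y^K$ orthogonal to the directions already used keep their original joint law given $A$. The next answer $y$ therefore has conditional law $\mathcal N(u\cdot a,1)$. The directions and the decision to stop are functions of the previous answers. So the likelihood of the whole record is proportional to the product of the factors $\exp(-(y-u\cdot a)^2/2)$.

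By Bayes' formula, the law of $A$ given the record is Gaussian, and its inverse covariance matrix $\Lambda$ has the diagonal entries $\Lambda_{jj}=\alpha_j^{-1}+s_j^{-2}\sum_uu_j^2$. The sum runs over at most $q$ unit vectors. Hence $\sum_js_j^2\Lambda_{jj}\le q+\sum_js_j^2/\alpha_j$, and Lemma~\ref{l:gauss} applies conditionally on the record.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
Write $p_j:=\psi(\sigma_j)$, $\Sigma_m:=\sum_{j\le m}p_j$ and $\varepsilon:=\varepsilon_\psi(N)$.

\emph{Upper bound in (i).} Since $\sqrt{180}<14$, it suffices to achieve the mean squared error $\sigma_{m+1}+180\,\Sigma_m/N$ for each $m$ that does not exceed the rank of $T$. For $m=0$ we return $0$. For $m\ge1$ we run the construction of Section~\ref{sec:main} with
\[
 k'(x,y):=\sum_{j\le m}p_je_j(x)e_j(y),\qquad\lambda:=p_m .
\]
Primes refer to this kernel. Its trace is $\Sigma_m$, and $\eta'\ge\lambda$. Monotonicity of $\psi$ gives $|f|'_\lambda\le\|f\|_\psi$. All fits $g_t$ lie in the span of $e_1,\dots,e_m$. Let $\Pi$ be the orthogonal projection of $\Lc^2(\mu)$ onto this span, and let $\chi(x,y):=\sum_{j\le m}e_j(x)e_j(y)$ be its kernel.

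We remove the bias of $Z'_\lambda[f]$ by a correction. Draw independent $\Xi_1,\dots,\Xi_m$ with the $\mu$-density $\chi(\theta,\theta)/m$ known from weighted least squares \cite{CM17}. With $r:=f-g_L$, put
\[
 Y[f]:=\frac{\eta'}\lambda\,1_{\{U\le\lambda/\eta'\}}\sum_{i=1}^m\frac{r(\Xi_i)}{\chi(\Xi_i,\Xi_i)}\,\chi(\Xi_i,\cdot).
\]
On the event $\{U\le\lambda/\eta'\}$ we have $\tau\ge L$, so $g_L$ has already been computed. The correction thus costs $m\lambda/\eta'\le\Sigma_m/\eta'$ evaluations on average. Given $r$, each term of the sum has mean $\Pi r/m$ and second moment at most $\|r\|_\mu^2/m$. So the sum has mean $\Pi f-g_L$ and second moment at most $2\|r\|_\mu^2$. It is independent of $U$, and Proposition~\ref{p:path}(i) yields
\[
 \E\big[Z'_\lambda[f]+Y[f]\big]=\Pi f,\qquad
 \E\big[\|Z'_\lambda[f]+Y[f]\|_\mu^2\big]\le2\Big(\frac{45}4+5\Big)\eta'\|f\|_\psi^2 .
\]
We average $Z'_\lambda+Y$ over scenarios as before, with $(1+\sqrt2\,\pi)\Sigma_m/\eta'$ in place of $\gamma$. The expected number of evaluations is at most $N$. For $X\in\Xc_\psi$ the result has mean $\Pi h_0$ and variance at most $32.5\,(1+\sqrt2\,\pi)\Sigma_m/N\le180\,\Sigma_m/N$. Finally, $\|h_0-\Pi h_0\|_\mu^2\le\sigma_{m+1}|h_0|_0^2\le\sigma_{m+1}$.

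\emph{Lower bound in (i).} By Lemma~\ref{l:choice} there is $m\ge1$ with $\min\{\sigma_m,\Sigma_m/N\}\ge\varepsilon/2>0$. In \eqref{eq:prior} we take $s_j:=p_j/(8\sqrt{\Sigma_m})$ and $\alpha_j:=p_j\sigma_m/(64\Sigma_m)$. Then
\begin{equation}\label{eq:budget}
 \sum_j\frac{s_j^2}{p_j}=\frac1{64},\qquad\sum_j\frac{\alpha_j}{p_j}\le\sum_j\frac{\alpha_j}{\sigma_j}\le\frac1{64},
\end{equation}
and
\[
 \varrho:=\varrho(16N)=\frac{\Sigma_m/64}{16N+\Sigma_m/\sigma_m}\ge\frac{\varepsilon}{2176}.
\]
By \eqref{eq:budget}, the mean of $\int\|X_\omega\|_\psi^2\,d\omega$ over $(A,G)$ is at most $1/32$. Choose $K$ so large that the mean of $\|h_0\|^2$, which is $\sum_j(\alpha_j+s_j^2/K)/\sigma_j$, is also at most $1/32$, and that
\[
 \Pbb\Big(\Big\|h_0-\sum_jA_je_j\Big\|_\mu>\frac{\sqrt\varrho}4\Big)\le\frac1{32}.
\]
Markov's inequality gives $\Pbb(X\notin\Xc_\psi)\le1/16$.

Take any admissible algorithm, and abort it with output $0$ if it asks for more than $16N$ evaluations. For $X\in\Xc_\psi$ this happens with probability at most $1/16$. By Lemma~\ref{l:posterior}, the output of the modified algorithm has distance at least $\sqrt\varrho/2$ from $\sum_jA_je_j$ with probability at least $3/16$. Hence, with probability at least $\frac3{16}-\frac1{16}-\frac1{16}-\frac1{32}=\frac1{32}$, the payoff belongs to $\Xc_\psi$ and the original algorithm has error at least $\sqrt\varrho/4$. This proves $\mathcal E_\psi(N)\ge\sqrt\varrho/128$.

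\emph{Part (ii).} Use \eqref{eq:prior} with $s_j:=\sigma_j$ and $\alpha_j:=\alpha>0$. Lemma~\ref{l:posterior} and Jensen's inequality give $\E[|\hat A-A|^2]\ge\varrho(N)$. We average the assumed error bound over $(A,G)$ and apply Minkowski's inequality. With all sums running over $j\le m$, this yields
\[
 \frac{\sum_j\sigma_j}{(N+\alpha^{-1}\sum_j\sigma_j^2)^{1/2}}
 \le\Big(\frac{C\kappa}N\sum_j\Big(\sigma_j+\frac\alpha{\sigma_j}\Big)\Big)^{1/2}+\Big(\frac1K\sum_j\sigma_j^2\Big)^{1/2}.
\]
Let $K\to\infty$, multiply by $\sqrt N$, and then let $N\to\infty$ and $\alpha\to0$. We find $\sum_{j\le m}\sigma_j\le C\kappa$ for every $m$ with $\sigma_m>0$. Hence $C\ge1$.
\end{proof}

\begin{remark}\label{r:fourth}
In Example~\ref{ex:sharp} we have $p_j\le1$ and $e_j^2\le2$. By \eqref{eq:budget}, each value $X(\omega,\theta)$ in the proof of the lower bound is centered Gaussian with variance at most $1/16$. So $\int X^4\,d(P\otimes\mu)$ exceeds $1$ with probability at most $3/256<1/32$. The lower bound therefore holds, with a smaller constant, on the subclass of payoffs with $\E[X^4]\le1$.
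\end{remark}

\begin{proof}[Proof of Proposition~\ref{p:independent}]
(i) Let $R:H\to\R^N$ be given by $Rh:=N^{-1/2}(h(\Theta_i))_i$. Put $Q_N:=R^*R$, $Q:=J^*J$ and $M:=(Q_N+\lambda)^{-1}R^*$. The operator $Q_N$ is an average of $N$ independent rank-one operators with mean $Q$ and Hilbert--Schmidt norms $k(\Theta_i,\Theta_i)$. Hence $\E[\|Q_N-Q\|_{HS}^2]\le\kappa_2^2/N$. As $x/(x+\lambda)^2\le1/(4\lambda)$, both $M$ and $Q_N^{1/2}(Q_N+\lambda)^{-1}$ have squared operator norm at most $1/(4\lambda)$.

With $\xi_i:=X(\omega_i,\Theta_i)-h_0(\Theta_i)$, the normal equations of \eqref{eq:minmc} read
\[
 h_{N,\lambda}-h_0=y+N^{-1/2}M\xi,\qquad y:=-\lambda(Q_N+\lambda)^{-1}h_0 .
\]
Let $D$ be the diagonal matrix with entries $D_i:=\Var(\xi_i\mid\Theta_i)$, so that $\E[D_i^2]\le\varsigma^2$. Given the models, the mean squared error equals $\ip{Qy}{y}+N^{-1}\Tr(QMDM^*)$. We split $Q=Q_N+(Q-Q_N)$ in both terms and obtain
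\begin{align*}
 \ip{Qy}{y}&\le\Big(\frac\lambda4+\|Q-Q_N\|_{HS}\Big)\|h_0\|^2,\\
 \Tr(QMDM^*)&\le\frac1{4\lambda N}\sum_{i=1}^ND_i\,k(\Theta_i,\Theta_i)+\frac1{4\lambda}\|Q-Q_N\|_{HS}\|D\|_{HS}.
\end{align*}
Since $\E[\|D\|_{HS}^2]\le N\varsigma^2$, the Cauchy--Schwarz inequality bounds the mean of each of the last two terms by $\kappa_2\varsigma/(4\lambda)$. This proves the estimate. The final assertion follows from $N^{-1/2}\le\max\{\lambda,(\lambda N)^{-1}\}$.

(ii) By Lemma~\ref{l:choice}, choose $m$ with $\min\{\sigma_m,m/N\}\ge\varepsilon_{\psi_0}(N)/2$. Let $A_1,\dots,A_m$ be independent with law $\mathcal N(0,\sigma_m/(32m))$, and let $G$ be a standard normal variable on $\Omega$. Put
\[
 h_0:=\sum_{j\le m}A_je_j,\qquad X(\omega,\theta):=h_0(\theta)+sG(\omega),\qquad s^2:=\frac1{2\|\mathbf 1\|^2}.
\]
The mean of $\|h_0\|^2$ is at most $1/32$. So with probability at least $15/16$ we have $\|h_0\|^2\le1/2$, and then $X\in\Xc_{\psi_1}$. Given the data, $A$ is Gaussian, also when the models are chosen adaptively. Its inverse covariance matrix $\Lambda$ satisfies
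\[
 \Tr(\Lambda)=\frac{32m^2}{\sigma_m}+\frac1{s^2}\sum_{i\le N}\sum_{j\le m}e_j(\Theta_i)^2 .
\]
In both cases of the statement, the double sum has mean at most $C_0Nm$, where $C_0=1$ or $C_0=\sup_j\|e_j\|_\infty^2$. It is thus at most $16C_0Nm$ with probability at least $15/16$. Apply Lemma~\ref{l:gauss} with all $s_j=1$. With probability at least $1/16$ we have $X\in\Xc_{\psi_1}$ and
\[
 \|\hat h-h_0\|_\mu^2\ge\frac{m^2}{4\Tr(\Lambda)}\ge\frac14\Big(\frac{32}{\sigma_m}+\frac{16C_0N}{s^2m}\Big)^{-1}.
\]
The choice of $m$ gives the claim.
\end{proof}

\section{Case study}\label{sec:case}

We evaluate the bound of Theorem~\ref{t:main}(ii) for two pricing problems. The calculations are analytic, and we report no simulations.

The first problem is the Black--Scholes call of \cite[Example 2.6]{DHK25}, here with maturity one. The measure $\mu$ is uniform on $[0,1]$, and
\[
 \|f\|^2=\frac12\big(f(0)+f(1)\big)^2+\frac12\int_0^1f'(\theta)^2d\theta,\qquad k(\theta,\theta')=1-|\theta-\theta'|,
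\]
so that $\kappa=1$. Let $W$ be standard normal, let $a_\theta:=(1+\theta)/10$ be the volatility, and let $Y_\theta:=x\exp(a_\theta W-a_\theta^2/2)$ be the terminal asset price. For a strike $K>0$ the payoff is $X=(Y_\theta-K)_+$. Its paths are Lipschitz, with $0\le X\le Y_\theta$ and $|\partial_\theta X|\le|\partial_\theta Y_\theta|$ almost everywhere. From
\[
 \E[Y_\theta^2]=x^2e^{a_\theta^2},\qquad\E\big[(\partial_\theta Y_\theta)^2\big]=\frac{x^2}{100}e^{a_\theta^2}(1+a_\theta^2)
\]
we get $\E[\|X_\omega\|^2]\le x^2(e^{0.01}+e^{0.04}+0.0052\,e^{0.04})\le2.1\,x^2$. Thus $\hat h_{N,0}$ is an unbiased estimator of the entire price curve, and
\[
 \E\big[\|\hat h_{N,0}-h_0\|_\mu^2\big]\le\frac{15\,x^2}N,\qquad N\in\N .
\]
For comparison, \eqref{eq:old} guarantees an error of order $N^{-1/10}$. Here $\sigma_j\asymp j^{-2}$, so by Proposition~\ref{p:independent}(ii) no choice of $\lambda$ and no amount of pre-averaging lets the original method guarantee more than $N^{-1/3}$ on $\Xc_{\psi_1}$.

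The second problem has many parameters. A square integrable cash flow $Y$ is discounted with random factors $0\le\xi_i\le b_i$, where the $b_i>0$ are constants. The factor loadings form the model $\theta\in[0,1]^d$, and
\[
 X(\omega,\theta):=Y(\omega)\exp\Big(-\sum_{i=1}^d\theta_i\xi_i(\omega)\Big).
\]
The joint law of $(Y,\xi)$ and the measure $\mu$ are arbitrary. We use the kernel $k(\theta,\theta'):=\prod_i(1+b_i\min\{\theta_i,\theta_i'\})$. Its space is the tensor product of the spaces with squared norms $f(0)^2+b_i^{-1}\int_0^1f'(z)^2dz$. In the $i$-th of these, $z\mapsto e^{-\xi_iz}$ has squared norm at most $1+b_i$. With $b:=\sum_ib_i$ we obtain $\kappa\le e^b$ and $\|X_\omega\|^2\le e^bY^2$. Therefore
\[
 \E\big[\|\hat h_{N,0}-h_0\|_\mu^2\big]\le\frac{7e^{2b}\,\E[Y^2]}N .
\]
If $b$ stays bounded, then neither the rate nor the constant depends on the number $d$ of parameters.

\appendix
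\section{Operator theoretic results}

\begin{lemma}\label{l:min}
Let $A$ be a bounded operator between Hilbert spaces and let $\lambda>0$. Then
\[
 \min_u\big\{\|u\|^2+\lambda^{-1}\|Au-f\|^2\big\}=\ip{(AA^*+\lambda)^{-1}f}{f}.
\]
\end{lemma}

\begin{proof}
Put $y:=(AA^*+\lambda)^{-1}f$ and $u:=A^*y$. Then $Au-f=-\lambda y$, so the gradient of the convex objective vanishes at $u$. Its value there is $\ip{AA^*y}{y}+\lambda\|y\|^2=\ip{f}{y}$.
\end{proof}

\begin{lemma}\label{l:eigen}
Let $J$ be compact. For $\sigma_j>0$, represent the eigenfunction $e_j$ by $\sigma_j^{-1}J^*e_j\in H$. Then $(\sqrt{\sigma_j}\,e_j)_j$ is orthonormal in $H$, and $|h|_0\le\|h\|$ for all $h\in H$.
\end{lemma}

\begin{proof}
For $h\in H$ we have $\ip{h}{e_j}_\mu=\ip{h}{J^*e_j}=\sigma_j\ip{h}{e_j}$. Taking $h=e_i$ gives the first claim. The range of $J$ is orthogonal to $\ker J^*=\ker T$, so $\rho_h(\{0\})=0$. Hence $|h|_0^2=\sum_j\ip{h}{\sqrt{\sigma_j}e_j}^2$, and Bessel's inequality applies.
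\end{proof}

\begin{lemma}\label{l:sum}
For $0<\zeta\le1$,
\[
 \sum_{t\ge0}\frac{\zeta^2}{\sqrt{t+1}\,(1+t\zeta^2/2)}\le\sqrt2\,\pi\zeta .
\]
\end{lemma}

\begin{proof}
The function $F(x):=\zeta^2/(1+x\zeta^2/2)$ is decreasing, so the sum is at most $\zeta^2+\int_0^\infty F(x)(x+1)^{-1/2}dx$. Moreover $F(x)\ge2\zeta^2/(2+x)$, and
\[
 \int_0^\infty\Big(\frac1{\sqrt x}-\frac1{\sqrt{x+1}}\Big)\frac{2\,dx}{2+x}=(\sqrt2-1)\pi>1 .
\]
The sum is therefore at most $\int_0^\infty F(x)x^{-1/2}dx=\sqrt2\,\pi\zeta$.
\end{proof}

\begin{lemma}\label{l:choice}
Let $\psi(\sigma_1)>0$, $\Sigma_m:=\sum_{j\le m}\psi(\sigma_j)$ and $a_m:=\min\{\sigma_m,\Sigma_m/N\}$. Then $a_m\le\varepsilon_\psi(N)$ for all $m\ge1$, and $a_m\ge\varepsilon_\psi(N)/2>0$ for some $m\ge1$.
\end{lemma}

\begin{proof}
In the infimum that defines $\varepsilon_\psi(N)$, the terms with index below $m$ are at least $\sigma_m$ and the others are at least $\Sigma_m/N$. This gives the first claim, and $\varepsilon_\psi(N)\ge a_1>0$. Since $\sigma_m\to0$, there is a smallest $m\ge1$ with $\sigma_m<\Sigma_m/N$. With $a_0:=0$ we then have $\varepsilon_\psi(N)\le\sigma_m+\Sigma_{m-1}/N=a_m+a_{m-1}$.
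\end{proof}

\section{Monte Carlo on a Hilbert space}

The first lemma is the second moment formula of \cite{RG15} for our truncation law.

\begin{lemma}\label{l:trunc}
Let $y_0=0,y_1,\dots,y_l$ be vectors in a Hilbert space, let $\Pbb(\tau\ge t)=t^{-1/2}$ for $t\in\N$, and put $Y:=\sum_{t=1}^{\min\{\tau,l\}}\sqrt t\,(y_t-y_{t-1})$. Then
\[
 \E[Y]=y_l,\qquad\E\big[\|Y\|^2\big]=\sum_{t=0}^{l-1}\big(\sqrt{t+1}-\sqrt t\big)\|y_l-y_t\|^2 .
\]
\end{lemma}

\begin{proof}
The mean is a telescoping sum. With $d_t:=y_t-y_{t-1}$ we have
\[
 \E\big[\|Y\|^2\big]=\sum_{r,s=1}^l\sqrt{rs}\;\Pbb(\tau\ge\max\{r,s\})\ip{d_r}{d_s}=\sum_{r,s=1}^l\sqrt{\min\{r,s\}}\,\ip{d_r}{d_s}.
\]
Write $\sqrt{\min\{r,s\}}$ as the sum of $\sqrt{t+1}-\sqrt t$ over $0\le t<\min\{r,s\}$, and interchange the sums.
\end{proof}

\begin{lemma}\label{l:poisson}
Let $Y_1,Y_2,\dots$ be i.i.d.\ square integrable random elements of a separable Hilbert space, and let $\nu$ be an independent Poisson variable with mean $a>0$. Then $\bar Y:=a^{-1}\sum_{i\le\nu}Y_i$ has mean $\E[Y_1]$, and $\E[\|\bar Y-\E[Y_1]\|^2]=a^{-1}\E[\|Y_1\|^2]$.
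\end{lemma}

\begin{proof}
Conditioning on $\nu$ shows that the sum has mean $a\E[Y_1]$ and variance
\[
 \E[\nu]\,\E\big[\|Y_1-\E[Y_1]\|^2\big]+\Var(\nu)\|\E[Y_1]\|^2=a\,\E\big[\|Y_1\|^2\big].\qedhere
\]
\end{proof}

\begin{lemma}\label{l:gauss}
Let $A$ be a Gaussian vector in $\R^m$ with covariance matrix $\Lambda^{-1}$. Let $\hat a\in\R^m$ and $s_1,\dots,s_m>0$, and put $\varrho:=(\sum_js_j)^2/\sum_js_j^2\Lambda_{jj}$. Then $\E[|A-\hat a|^2]\ge\varrho$ and $\Pbb(|A-\hat a|^2\ge\varrho/4)\ge3/16$.
\end{lemma}

\begin{proof}
Let $Y:=A-\hat a$. Two applications of the Cauchy--Schwarz inequality give
\[
 \E[|Y|^2]\ge\sum_j(\Lambda^{-1})_{jj}\ge\sum_j\frac1{\Lambda_{jj}}\ge\varrho .
\]
Each $Y_j$ is Gaussian, so $\E[Y_j^4]\le3\E[Y_j^2]^2$. By Minkowski's inequality, $\E[|Y|^4]\le3\E[|Y|^2]^2$. The Paley--Zygmund inequality now yields $\Pbb(|Y|^2\ge\E[|Y|^2]/4)\ge(3/4)^2/3=3/16$.
\end{proof}

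\end{document}
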